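# Bounding the Leakage of Every Secret with One Code in the Shannon Capacity Region of a Multiple Access Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a slotted, discrete memoryless multiple access wiretap channel with fixed numbers of users and slots. Shah and Sharma used earlier messages as keys to approach the Shannon capacity region while hiding the messages of a slot. At every interior point of that region we construct one causal code that meets an explicit leakage bound for *every* secret, that is, every random variable jointly distributed with the messages. The messages may be non-uniform and dependent across users. The bound is exact to first order when the messages are uniform, the receiver is less noisy than the eavesdropper, and the rate vector is a maximal point of the region with a unique optimal input. Under these conditions one code sequence minimizes the leakage rate of all secrets simultaneously.

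## I. Introduction

In a multiple access wiretap channel (MAC-WT), several users send to a receiver, Bob, in the presence of an eavesdropper, Eve. Hiding all messages jointly generally costs rate, both for one user [3], [4] and for several [5].

The loss can be avoided by hiding only part of the data at a time. Secure multiplex coding [6] does this for one sender, with each message serving as randomness for the others. Hayashi and Matsumoto [7] allow these messages to be dependent and non-uniform, and determine leakage rates for collections of them. For two users, Shah and Sharma [1, Theorem 2] use earlier messages as keys. They approach the capacity region of the multiple access channel (MAC) while the message pair of each slot stays secret. In [2] they hide any fixed number of recent slots. In these results the protected quantities are whole messages.

Hiding arbitrary functions of a message has been studied for a single sender with a shared key [8]–[11]. For several senders, strong secrecy is usually obtained from MAC resolvability [12]–[15], where the encoders are driven by independent randomness. However, conditioning on a joint function of the users' messages makes those messages dependent, and there are doubly exponentially many such functions.

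In this paper we treat all secrets at once, for any fixed number of users, and keep slot-by-slot encoding and decoding.

- For every finite MAC-WT and every interior point of the capacity region, one code satisfies a leakage bound for all secrets and all message distributions (Theorem 2). For slots of length $n$ it uses $O(\log n)$ random bits.
- Suppose that Bob is less noisy than Eve, the messages are uniform, and the rate vector is maximal with a unique optimal input. Then no code improves on this bound to first order, even if it is designed for one particular secret (Theorem 3). Without uniqueness we obtain matching bounds for linear secrets, which include all sets of slots.
- For every finite MAC-WT with uniform messages, we determine the rate region under the criterion of [1] in terms of the set of users with positive secrecy rate. After start-up slots, every function of the later messages with suitably bounded length can be hidden at those rates (Corollaries 1 and 2).

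Several ideas come from earlier work. Repeated extraction from one source with fresh seeds is due to Nisan and Zuckerman [16]. The existence of extractors with logarithmic seeds, and the need for such seeds, are classical [16], [17]. Extractors were used for wiretap protocols in [18]. Announcing a short seed in a preamble is Ahlswede's elimination technique [19]. Bauwens and Zimand [20] prove a comparable universality result for distributed compression. Our converse builds on the near independence of the outputs of good codes [21], and on conditioning on input letters as in wringing [22]. The main new step is Lemma 2, which controls Eve's posterior on all combinations of the users' message prefixes together.

Section II gives the model. Section III contains the main result, its converse and their consequences. Section IV concludes the paper. Two lemmas are proved in the Appendix.

## II. Multiple Access Wiretap Channel

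The channel $p(y,z|x_1,\dots,x_K)$ is memoryless with finite alphabets. Bob receives $Y$ and Eve receives $Z$. We write $X=(X_1,\dots,X_K)$. For $A\subseteq[K]=\{1,\dots,K\}$ we write $X_A=(X_i)_{i\in A}$ and $R(A)=\sum_{i\in A}R_i$. Logarithms are to base 2. There are $T$ slots of $n$ channel uses each, with $K,T$ fixed and $n\to\infty$.

**Definition.** In slot $t$, user $i$ has a message $W_t^{(i)}\in\{0,1\}^{k_i}$. A *code* consists of the following.

1. Encoders. The input of user $i$ in slot $t$ is a function of $W_1^{(i)},\dots,W_t^{(i)}$ and of private randomness, which is independent across users.
2. Decoders. Bob estimates $W_t=(W_t^{(i)})_{i\in[K]}$ from his outputs in slots $1,\dots,t$.

The array of all messages is $W$. It is uniform unless we say otherwise. The inputs and outputs over all $T$ slots are $\mathbf X,\mathbf Y,\mathbf Z$. A code sequence *has rate* $R$ if $k_i/n\to R_i$ for all $i$ and the error probability tends to zero.

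An *input law* is a distribution $P=P_Q\prod_iP_{X_i|Q}$ with $Q$ finite. Let $\mathcal P(R)$ be the set of input laws satisfying
$$R(A)\le I(X_A;Y|X_{A^c},Q)\quad\text{for all nonempty }A\subseteq[K].\tag{1}$$

**Theorem 1** ([23]–[25]). *The MAC capacity region is the closed set $\mathcal C=\{R\ge0:\mathcal P(R)\neq\emptyset\}$. For a fixed input law, (1) defines a polymatroid. In particular, each of its points lies coordinatewise below one of its points with $R([K])=I(X;Y|Q)$.*

The secrecy criterion of [1] is, in this notation,
$$I(W_t;\mathbf Z)=o(n)\tag{2}$$
for each slot separately, with the full rate reached after some start-up slots. We replace $W_t$ by an arbitrary secret.

**Definition.** A *secret* is a finite-valued random variable $S$ such that $(S,W)$ is independent of the private randomness and the channel noise. Its *leakage* is $I(S;\mathbf Z)$.

A *cut* is a vector $u\in\{0,\dots,T\}^K$. For a cut put
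$$W^u=(W_t^{(i)}:t\le u_i),\qquad A_t(u)=\{i:u_i\ge t\},\qquad |u|=\sum_iu_i.$$
Given input laws $P_1,\dots,P_T$, one for each slot, define
$$c(u)=\sum_{t=1}^TI_{P_t}(X_{A_t(u)};Z|Q).\tag{3}$$
Let $h(W^u|S)=-\log P(W^u|S)$. This random variable has mean $H(W^u|S)$. The *shortfall* of $S$, and its version with a margin $\delta>0$, are
$$\Lambda(S)=\max_u\{nc(u)-h(W^u|S)\},\tag{4}$$
$$\Lambda_\delta(S)=\Big\lceil\max_u\{nc(u)+\delta n|u|-h(W^u|S)\}\Big\rceil.\tag{5}$$
Both are nonnegative, since the cut $u=0$ contributes zero. Informally, $nc(u)$ is the randomness that the messages $W^u$ must supply to confuse Eve, and $h(W^u|S)$ is what they have left once $S$ is fixed.

## III. Bounding the Leakage of Every Secret in a MAC-WT

Our main result holds for every channel of Section II.

**Theorem 2.** *Let all $R_i>0$, let $P_1,\dots,P_T$ satisfy (1) with strict inequalities, and let $\delta>0$. For all large $n$ there is a code with $k_i=\lfloor nR_i\rfloor$ and the following properties. Each encoder uses $O(\log n)$ random bits. The error probability is $O(n^{-2})$ for every value of $W$. For every joint law of $(S,W)$, with $W$ not necessarily uniform,*
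$$I(S;\mathbf Z)\le \mathbb E\Lambda_\delta(S)+H(\Lambda_\delta(S))+O(1/n).\tag{6}$$
*The implied constants do not depend on the law of $(S,W)$.*

The variable $\Lambda_\delta(S)$ is an integer between $0$ and $O(n)$. Hence (6) gives
$$I(S;\mathbf Z)\le\mathbb E\Lambda(S)+\delta KTn+O(\log n).$$
It also gives strong secrecy, $I(S;\mathbf Z)=O(1/n)$, whenever $\Pr\{\Lambda_\delta(S)>0\}\le n^{-2}$.

*Proof.* Put $\epsilon=n^{-2}$, $\gamma=\delta/4$ and $N=2^{\lceil6\log n\rceil}$. Choose an integer $a\ge1$ such that $\prod_i|\mathcal X_i|\le2^a$ and every nonzero probability $P_t(x|q)$ is at least $2^{-a}$.

Each slot consists of a preamble of length $K\lceil\sqrt n\rceil$ followed by $L$ blocks of length
$$\ell=\lfloor(n-K\lceil\sqrt n\rceil)/L\rfloor.$$
Any remaining positions carry fixed letters. Number the blocks $j=1,\dots,J=TL$, and let $t(j)$ be the slot of block $j$.

Assign a value of $Q$ to each block of slot $t$, with frequencies approximating $P_t(q)$. This gives block $j$ a product input distribution $\pi_j=\prod_i\pi_{j,i}$. Write $I_j(A)$ for $I(X_A;Z)$ under $\pi_j$. Take the constant $L$ so large that $5a/L\le\gamma$, that (1) remains strict for the assigned frequencies, and that
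$$\frac1L\sum_{j:t(j)=t}I_j(A)\le I_{P_t}(X_A;Z|Q)+\gamma\quad\text{for all }t,A.$$
Let $q_j(z)$ and $q_j(z|x_A)$ be the law and the conditional law of Eve's block under the input $\pi_j^{\otimes\ell}$. For $x$ in the support of this input,
$$p(z|x)\le2^{a\ell}q_j(z).\tag{7}$$

For block $j$, user $i$ has a table
$$F_{i,j}:\{0,1\}^{t(j)k_i}\times\mathbb Z_N\to(\operatorname{supp}\pi_{j,i})^\ell.$$
It draws a fresh uniform seed $D_{i,j}\in\mathbb Z_N$ and transmits
$$F_{i,j}\big((W_1^{(i)},\dots,W_{t(j)}^{(i)}),D_{i,j}\big).$$
Thus all its earlier messages enter the present codeword.

In the preamble the users take turns sending their $L$ seeds, without any secrecy, while the others send fixed letters. Since $I(X_i;Y|X_{[K]\setminus\{i\}},Q)>0$, these letters can be chosen so that user $i$ has a channel of positive capacity. The seeds have $O(\log n)$ bits, so Bob recovers them with error probability $O(\epsilon)$. He then decodes $W_t$ by joint typicality, using the seeds and the messages already decoded.

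**Lemma 1.** *For large $n$ the tables can be chosen so that the following hold.*

*(i) The error probability is $O(\epsilon)$ for every value of $W$.*

*(ii) Fix $j$ and $B\subseteq[K]$. Let $(M_i)_{i\in B}$ be arbitrarily dependent message prefixes, independent of the seeds, such that $\max_m\Pr\{M_i=m\}\le2^{-4a\ell}$ for each $i\in B$. Then the law of $(D_{i,j},F_{i,j}(M_i,D_{i,j}))_{i\in B}$ is within total variation $2K\epsilon$ of $\prod_{i\in B}(\mathrm{Unif}(\mathbb Z_N)\times\pi_{j,i}^{\otimes\ell})$.*

*(iii) Fix $j$, a nonempty $A$, and any value of $W$. Let $X_A$ be the words of the users in $A$ in block $j$, with random seeds. If $Z$ is drawn from $q_j(\cdot|X_A)$, then*
$$\Pr\{q_j(Z|X_A)>2^{\ell(I_j(A)+\gamma)}q_j(Z)\}\le\epsilon.$$

The proof is in the Appendix. Fix such tables.

*Leakage analysis.* For $0\le j\le J$ define
$$\theta_j(u)=\ell\sum_{r=j+1}^J\Big[I_r(A_{t(r)}(u))+\gamma|A_{t(r)}(u)|\Big]+5a\ell|u|.\tag{8}$$
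Then $\theta_j(0)=0$. By the choice of $L$ and the identity $\sum_t|A_t(u)|=|u|$,
$$\theta_0(u)\le nc(u)+\delta n|u|.\tag{9}$$

Fix $\lambda\ge0$. For a nonnegative measure $\nu$ on message arrays, write $\nu(w^u)$ for its marginals and $|\nu|$ for its total mass. Call $\nu$ *$j$-spread* if
$$\nu(w^u)\le2^{\lambda-\theta_j(u)}\quad\text{for all }u\text{ and }w^u.$$
For $u=0$ this says $|\nu|\le2^\lambda$. Let $x_j(w,d)$ be the channel input in block $j$ for messages $w$ and seeds $d\in\mathbb Z_N^K$.

**Lemma 2.** *Let $\nu$ be $(j-1)$-spread and put $C=(2K+1)(T+1)^K$. There are $j$-spread measures $\nu_{d,z}$, indexed by $d\in\mathbb Z_N^K$ and $z\in\operatorname{supp}q_j$, such that*
$$q_j(z)\nu_{d,z}(w)\le\nu(w)\,p(z|x_j(w,d)),\qquad\sum_{d,z}N^{-K}q_j(z)|\nu_{d,z}|\ge(1-C\epsilon)|\nu|.$$

The proof is in the Appendix. The last term of (8) is what makes it work. If a cut is nearly tight, every user whose current message lies outside the cut still has enough randomness for Lemma 1(ii).

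Let $V$ consist of all seeds and all of Eve's block outputs. Let $\omega$ be the law of $V$ under which the seeds are uniform, output block $j$ has law $q_j$, and all are independent. We claim that if the law of $W$ is $0$-spread, then
$$D(P_V\|\omega)\le\lambda+O(1/n),\tag{10}$$
uniformly in that law and in $\lambda$.

Apply Lemma 2 for $j=1,\dots,J$, separately for each history of seeds and outputs. This gives $J$-spread measures $\nu_v$ with
$$\omega(v)\nu_v(w)\le P_{WV}(w,v),\qquad\sum_v\omega(v)|\nu_v|\ge1-JC\epsilon.$$
So $P_V$ is the sum of two nonnegative parts. The first, $\omega(v)|\nu_v|$, is at most $2^\lambda\omega(v)$. The second has mass $b\le JC\epsilon$, and by (7) it is at most $2^{anT}\omega(v)$. The log-sum inequality gives
$$D(P_V\|\omega)\le(1-b)\lambda+b\,anT+h_2(b),$$
where $h_2$ is the binary entropy. This proves (10).

Now let $(S,W)$ be arbitrary and write $\Lambda_\delta=\Lambda_\delta(S)$, a function of $(S,W)$. Condition on $S=s$ and $\Lambda_\delta=m$. By (5) and (9), every $w$ of positive conditional probability satisfies $P(w^u|s)\le2^{m-\theta_0(u)}$ for all $u$. Hence the conditional law of $W$ is $0$-spread with
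$$\lambda=m-\log\Pr\{\Lambda_\delta=m\,|\,S=s\}.$$
Given $V$, Eve's remaining outputs are independent of $(S,W)$. Therefore
$$I(S;\mathbf Z)\le I(S,\Lambda_\delta;V)\le\mathbb E\,D(P_{V|S,\Lambda_\delta}\|\omega)\le\mathbb E\Lambda_\delta+H(\Lambda_\delta|S)+O(1/n),$$
which implies (6). $\square$

### A. Optimality on the boundary of the capacity region

Bob is *less noisy* than Eve if $I(U;Y)\ge I(U;Z)$ for every Markov chain $U-X-(Y,Z)$, where the components of $X$ may be dependent. This includes all degraded channels.

A point $R\in\mathcal C$ is *maximal* if no other point of $\mathcal C$ dominates it coordinatewise. It is *regular* if $H(X|Q)$ and each $I(X_A;Z|Q)$ are constant on $\mathcal P(R)$. In particular, $R$ is regular if its optimal input is unique, meaning that all laws in $\mathcal P(R)$ mix the same product distributions with the same weights.

**Theorem 3.** *Let Bob be less noisy than Eve, let $W$ be uniform, and let $R$ be a maximal point of $\mathcal C$ with all $R_i>0$. The $o(n)$ terms below are uniform over all secrets $S$.*

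*(a) For any $P_1,\dots,P_T\in\mathcal P(R)$ there is a code sequence of rate $R$ with*
$$I(S;\mathbf Z)\le\mathbb E\Lambda(S)+o(n).$$

*(b) For every code sequence of rate $R$ there are $P_1,\dots,P_T\in\mathcal P(R)$ and a subsequence along which*
$$I(S;\mathbf Z)\ge\max_u\{nc(u)-H(W^u|S)\}-o(n).$$

*(c) If $R$ is regular, then $c(u)$ is the same for all choices of $P_t\in\mathcal P(R)$, and every code sequence of rate $R$ satisfies*
$$I(S;\mathbf Z)\ge\mathbb E\Lambda(S)-o(n).$$

At a regular point the least leakage of every secret is thus $\mathbb E\Lambda(S)+o(n)$, and one code sequence attains it for all secrets. If $S$ is an $\mathbb F_2$-linear function of $W$, each $h(W^u|S)$ is constant. For such secrets the bounds in (a) and (b) agree without regularity.

*Proof.* For (a), apply Theorem 2 to $(1-\eta)R$ and let $\eta$ and $\delta$ tend to zero slowly enough. For (b) and (c), fix a code sequence of rate $R$. Subscripts $\tau,\rho\in\{1,\dots,nT\}$ denote single channel uses, and bold letters with subscript $t$ denote slots.

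*Step 1: limiting input laws.* To each input law attach the vector of the numbers $H(X|Q)$, $I(X_A;Z|Q)$ and $I(X_A;Y|X_{A^c},Q)$, for all $A$. These vectors form the convex hull of a compact set in finite dimension, which is compact.

Let $G$ be either a constant or the input tuple $X_\rho$ at one position, which may depend on $n$. The users' input sequences are independent, and they remain so given $G$. With $\tau$ uniform over slot $t$, the choice $Q=(\tau,G)$, $X=X_\tau$ therefore defines an input law $P^G_{t,n}$.

The slot-$t$ messages $W_t^A$ of the users in $A$ are independent of $E=(\mathbf Y_1,\dots,\mathbf Y_{t-1},\mathbf X_{A^c,t})$. By Fano's inequality, $H(G)=O(1)$ and memorylessness,
$$\begin{aligned}nR(A)&\le I(W_t^A;\mathbf Y_t|E)+o(n)\le I(W_t^A;\mathbf Y_t|E,G)+o(n)\\&\le\sum_{\tau\text{ in slot }t}I(X_{A,\tau};Y_\tau|X_{A^c,\tau},G)+o(n).\end{aligned}\tag{11}$$
So every limit point of the vectors of $P^G_{t,n}$ is the vector of a law in $\mathcal P(R)$.

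*Step 2: the outputs are nearly independent.* By maximality and Theorem 1, every law in $\mathcal P(R)$ has $I(X;Y|Q)=R([K])$. Step 1 with constant $G$ and Fano's inequality then give
$$o(n)=\sum_\tau I(X_\tau;Y_\tau)-I(W;\mathbf Y)=\Big[\sum_\tau H(Y_\tau)-H(\mathbf Y)\Big]+I(\mathbf X;\mathbf Y|W).$$
Both terms on the right are nonnegative, so both are $o(n)$.

Put $U_\tau=(Y_1,\dots,Y_{\tau-1},Z_{\tau+1},\dots,Z_{nT})$. Telescoping, as in [4], gives
$$H(\mathbf Y)-H(\mathbf Z)=\sum_\tau[H(Y_\tau|U_\tau)-H(Z_\tau|U_\tau)],$$
and the same identity holds given $W$. Hence the two terms above exceed their counterparts for $\mathbf Z$ by, respectively,
$$\sum_\tau[I(U_\tau;Y_\tau)-I(U_\tau;Z_\tau)]\quad\text{and}\quad\sum_\tau[I(X_\tau;Y_\tau|U_\tau,W)-I(X_\tau;Z_\tau|U_\tau,W)].$$
These sums are nonnegative, because $(U_\tau,W)-X_\tau-(Y_\tau,Z_\tau)$ is a Markov chain and Bob is less noisy. Thus
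$$\sum_\tau H(Z_\tau)-H(\mathbf Z)=o(n),\qquad I(\mathbf X;\mathbf Z|W)=o(n).\tag{12}$$

Let $\mathbf X^u$ consist of the inputs of each user $i$ in slots $1,\dots,u_i$. By causality, the messages outside $W^u$ are independent of $(W^u,\mathbf X^u)$. Therefore
$$I(\mathbf X^u;\mathbf Z|W^u)\le I(\mathbf X^u;\mathbf Z|W)=o(n).\tag{13}$$

*Step 3: a pointwise bound.* Write $\imath$ for information densities. For $\tau$ in slot $t$ let $X^u_\tau=X_{A_t(u),\tau}$, and put $\Phi_u=\sum_\tau\imath(X_\tau^u;Z_\tau)$. Direct expansion gives
$$\imath(W^u;\mathbf Z)=\Phi_u+\log\frac{P(\mathbf Z|W^u,\mathbf X^u)}{\prod_\tau P(Z_\tau|X_\tau^u)}-\imath(\mathbf X^u;\mathbf Z|W^u)-\log\frac{P(\mathbf Z)}{\prod_\tau P(Z_\tau)}.$$
The chain rule and $\imath(W^u;\mathbf Z|S)\le h(W^u|S)$ give
$$\imath(S;\mathbf Z)\ge\imath(W^u;\mathbf Z)+\imath(S;\mathbf Z|W^u)-h(W^u|S).$$

Under the law in its numerator, a log-likelihood ratio has a negative part of mean at most $(\log e)/e<1$. Its positive part thus has mean at most the divergence plus one. Apply this to the last three terms of the first display and to $\imath(S;\mathbf Z|W^u)$. With (12) and (13) we obtain
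$$\imath(S;\mathbf Z)\ge\Phi_u-h(W^u|S)-\xi_u,\qquad\xi_u\ge0,\quad\mathbb E\xi_u=o(n),\tag{14}$$
uniformly in $S$.

Pass to a subsequence on which the vectors of Step 1 with constant $G$ converge for every $t$. Let $P_t\in\mathcal P(R)$ realize the limits. Then $\mathbb E\Phi_u=nc(u)+o(n)$, and taking expectations in (14) proves (b).

*Step 4: concentration.* Let $R$ be regular. Then $\mathbb E\Phi_u=nc(u)+o(n)$ along the whole sequence. Also, $H(X|Q)$ under $P^G_{t,n}$ has the same limit for constant $G$ as for $G=X_{\rho(n)}$, whatever the positions $\rho(n)$. Subtracting the two and choosing the worst position gives
$$\max_\rho\frac1n\sum_\tau I(X_\tau;X_\rho)\to0.\tag{15}$$

For $\tau\ne\rho$ we have $I(X_\tau,Z_\tau;X_\rho,Z_\rho)=I(X_\tau;X_\rho)$. Information densities on fixed finite alphabets have uniformly bounded fourth moments. The Cauchy–Schwarz and Pinsker inequalities therefore bound the covariance of the terms $\tau$ and $\rho$ of $\Phi_u$ by a constant times $I(X_\tau;X_\rho)^{1/4}$. By (15) and Jensen's inequality, $\operatorname{Var}\Phi_u=o(n^2)$. Hence $\mathbb E|\Phi_u-nc(u)|=o(n)$.

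Maximizing (14) over the finitely many cuts gives
$$\imath(S;\mathbf Z)\ge\Lambda(S)-\sum_u\big(\xi_u+|\Phi_u-nc(u)|\big).$$
Taking expectations proves (c). $\square$

### B. Hiding all short functions

In this subsection $W$ is uniform. For an input law $P$ define
$$\sigma(R,P)=\min_{A\ne\emptyset}\,[R(A)-I(X_A;Z|Q)].$$

**Corollary 1.** *(a) Let all $R_i>0$, let $P$ satisfy (1) strictly, and let $0<s<\sigma(R,P)$. For small $\delta$, the codes of Theorem 2 with $P_t=P$ have the following property. For every $0\le m<T$, every secret that takes at most $2^{(m+1)ns}$ values and is independent of $(W_1,\dots,W_m)$ has leakage $O(1/n)$.*

*(b) Under the hypotheses of Theorem 3, let $T=1$ and $s^*=\max_{P\in\mathcal P(R)}\sigma(R,P)$. If $0<s<s^*$, some code sequence of rate $R$ has vanishing leakage, uniformly over all secrets of at most $ns$ bits. If $s^*<s\le\min_iR_i$, then for every code sequence of rate $R$, some set of at most $ns$ message bits leaks at least $n(s-s^*)-o(n)$ along a subsequence.*

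*Proof.* (a) Let $u\ne0$ and $v=\max_iu_i$. Then $|u|\le Kv$ and $H(W^u)\ge nc(u)+v(n\sigma-K)$. If $v\le m$, then $h(W^u|S)=H(W^u)$.

Outside an event of probability $2^{-\delta n}$ we have $P(S)\ge2^{-(m+1)ns-\delta n}$. In that case, for $v>m$,
$$h(W^u|S)\ge H(W^u)+\log P(S)\ge H(W^u)-vns-\delta n.$$
So if $(K+2)\delta<\sigma-s$ and $n$ is large, then $\Pr\{\Lambda_\delta(S)>0\}\le2^{-\delta n}$. Now apply (6).

(b) For the first claim, apply (a) to $(1-\eta)R$ and let $\eta\to0$ slowly. For the second, take $P_1$ from Theorem 3(b) and a set $A$ attaining $\sigma(R,P_1)$. Let $S$ consist of $\min\{\lfloor ns\rfloor,\sum_{i\in A}k_i\}$ message bits of the users in $A$. Use the cut with $A_1(u)=A$. $\square$

*Example.* Let $X_1,X_2$ be binary and $Y=X_1+X_2\in\{0,1,2\}$. Eve sees $Y$ through an erasure channel with erasure probability $\alpha\in(0,1)$. The maximal points have $R_1+R_2=3/2$ and $R_i\ge1/2$. They are regular, since among independent inputs only the uniform ones give $H(Y)=3/2$. Here $I(X_i;Z)=(1-\alpha)/2$ and $I(X;Z)=3(1-\alpha)/2$, so
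$$s^*=\min\Big\{\frac{3\alpha}2,\;R_1-\frac{1-\alpha}2,\;R_2-\frac{1-\alpha}2\Big\}.$$
Take $\alpha=1/2$ and $R=(3/4,3/4)$. For each $s<1/2$, a single one-slot code sequence at sum capacity hides every $ns$-bit function of the two messages. No code sequence of this rate does so for $s>1/2$.

We now return to arbitrary channels. For $T=1$, let $e^*(R)$ be the supremum of
$$\min_i\ \liminf_n\frac1nH(W_1^{(i)}|\mathbf Z)$$
over code sequences of rate $R$.

Call user $i$ *protectable* if $I(U;Y^b)>I(U;Z^b)$ for some length $b$ and some inputs for which the pair $(U,X_i^b)$ and the other users' input blocks are mutually independent. By [4], user $i$ then has a positive secrecy rate when the others act as helpers.

Call $R$ *slot-achievable* if for every $\eta>0$ there is an $m$ with the following property. For every $T>m$, some code sequence with rates at least $R_i-\eta$ satisfies (2) for $m<t\le T$. The first $m$ slots are start-up slots and may carry locally generated dummy bits.

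**Corollary 2.** *The following hold for every finite MAC-WT.*

*(a) Let $T=1$ and let $R\in\mathcal C$ have all $R_i>0$. If $0<s<e^*(R)$, some code sequence of rate $R$ has vanishing leakage, uniformly over all secrets of at most $ns$ bits. If $e^*(R)<s\le\min_iR_i$, no sequence of rate $R$ has leakage $o(n)$ for all of them.*

*(b) The slot-achievable region is*
$$\{R\in\mathcal C:R_i=0\text{ for every user }i\text{ that is not protectable}\}.$$
*Each nonzero point of it can be approached by codes with the guarantee of Corollary 1(a), for some $s>0$ that depends on the rate gap but not on $T$.*

*Proof.* (a) Take a code sequence of rate $R$ whose individual equivocation rates exceed $e_0>s$. Fix a small $\eta>0$ and one of its codes, of large length $b$. Its encoders followed by the channel form a new MAC-WT, whose inputs $V_i$ are the $k_i$-bit messages.

Give these inputs the uniform law. By Fano's inequality, the rates $r_i=k_i-\eta b$ satisfy (1) strictly for the new channel. For nonempty $A$,
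$$r(A)-I(V_A;Z^b)=H(V_A|Z^b)-|A|\eta b\ge b(e_0-K\eta)>bs.$$
So Corollary 1(a) applies to the new channel, for any number of slots. Letting $\eta\to0$ slowly proves the first claim.

For the second claim, let $S$ consist of $\min\{\lfloor ns\rfloor,k_i\}$ bits of $W_1^{(i)}$. Leakage $o(n)$ forces $H(W_1^{(i)}|\mathbf Z)\ge ns-o(n)$. This holds for each $i$, so $e^*(R)\ge s$.

(b) The bound (11) holds for every channel, so a slot-achievable $R$ lies in $\mathcal C$. If $R_i>0$, then (2) and Fano's inequality give $I(W_t^{(i)};\mathbf Y)>I(W_t^{(i)};\mathbf Z)$ for small $\eta$ and large $n$. Thus user $i$ is protectable.

Conversely, let $R\ne0$ lie in the stated region. Time-share an ordinary MAC code of rate $R$ with one wiretap code for each user of positive rate, giving the wiretap codes a small fraction of the time. Use independent messages and randomness in the parts. The rates are then close to $R$, and each of these users has a positive equivocation rate.

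Apply the construction in (a), treating the users of rate zero as part of the channel. It gives the guarantee of Corollary 1(a) with some $s>0$. Choose $m$ so that $(m+1)s$ exceeds the sum rate. Each $W_t$ with $t>m$ is then one of the hidden secrets. $\square$

By part (a), the threshold for hiding all short *joint* functions is set by the *individual* equivocations.

Part (b) also identifies a hypothesis that Theorem 2 of [1] needs. For $Y=Z=X_1\oplus X_2$ no user is protectable, although uniform inputs give $I(X_1;Y|X_2)-I(X_1;Z)=1$, and likewise for user 2.

### C. A note about the amount of randomness

In general, the order $\log n$ in Theorem 2 cannot be reduced.

**Proposition 1.** *Let $T=1$ and fix $\beta,s>0$. Suppose that $I(\mathbf X;\mathbf Z)\ge\beta n$ and that each encoder's private randomness takes at most $N$ values. If every function of $W$ with at most $ns$ bits leaks less than one bit, then $N=\Omega(n/\log n)$.*

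*Proof.* Put $r=\lceil(K\log N+1)/\beta\rceil$. We may assume $N\le n$, so that $r\le n$ for large $n$. Han's inequality [27, Section 17.6] says that the average of $H(Z_B)$ over the $r$-subsets $B$ of positions is at least $(r/n)H(\mathbf Z)$. Since $H(Z_B|\mathbf X)$ is additive over positions, some $B$ has $I(\mathbf X;Z_B)\ge\beta r$.

Let $S$ list, for each user and each value of its randomness, the letters that it would send in the positions $B$. This is a function of $W$ with $O(rN)$ bits. Together with the private randomness it determines the inputs in $B$. Hence
$$I(S;\mathbf Z)\ge\beta r-K\log N\ge1.$$
So $S$ must have more than $ns$ bits. As $r=O(\log n)$, the claim follows. $\square$

In the example, the chain rule gives $I(\mathbf X;\mathbf Z)\ge(1-\alpha)H(\mathbf Y)$. The proposition therefore applies there at every positive sum rate.

## IV. Conclusions

At every interior point of the Shannon capacity region, one causal code bounds the leakage of every secret by its expected shortfall, up to an arbitrarily small rate. For uniform messages and a less noisy receiver, this bound is the first-order optimum at every regular maximal point with positive rates. Secrecy of a single slot, and of any fixed number of slots after start-up, are special cases.

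The codes are not explicit, and the number of slots is fixed as $n$ grows. We have not obtained a single-letter optimum at non-maximal rates or for a general eavesdropper. The characterizations in Corollary 2 are multi-letter.

## Appendix

### Proof of Lemma 1

Draw all entries $F_{i,j}(w,d)$ independently from $\pi_{j,i}^{\otimes\ell}$. Call $F_{i,j}(\cdot,d)$ a column.

*Parts (i) and (iii).* Let $f\in[0,1]$ be a function of one column from each of $r$ different tables. Let $\bar f$ be its average over all $N^r$ choices of seeds. We use Hoeffding's argument for $U$-statistics [26]. For a fixed $(s_1,\dots,s_r)$, the $N$ seed tuples $(d+s_1,\dots,d+s_r)$, $d\in\mathbb Z_N$, use disjoint columns. So $\bar f$ is an average of means of $N$ independent copies of $f$. Jensen's inequality for the exponential moment and Hoeffding's lemma give
$$\Pr\{\bar f>\mathbb Ef+\epsilon/2\}\le e^{-N\epsilon^2/2}\le e^{-n^2/2}.\tag{16}$$

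For (i), fix a value of $W$ and a slot $t$. Let $f$ be the error probability in that slot when the decoder is given the correct seeds and earlier messages. The candidate codewords form an ordinary random MAC codebook of length $L\ell=n-o(n)$, with a fixed time-sharing sequence for which (1) is strict. The standard joint-typicality analysis gives $\mathbb Ef=2^{-\Omega(n)}$.

For (iii), fix $W$, $j$ and $A$, and let $f$ be the probability in question given the seeds. Then $\mathbb Ef$ is the probability that a sum of $\ell$ bounded i.i.d. variables of mean $I_j(A)$ exceeds $\ell(I_j(A)+\gamma)$. This is also $2^{-\Omega(n)}$.

There are $2^{O(n)}$ cases in all. By (16), with probability tending to one, $\bar f\le\epsilon$ in all of them. This gives (iii). Adding the error probabilities of the $T$ slots and their preambles gives (i).

*Part (ii).* First consider one table, and put $M=2^{2a\ell}$. Fix a set of $M$ message prefixes and a test set $\mathcal T\subseteq\mathbb Z_N\times\mathcal X_i^\ell$. Consider the fraction of the $MN$ pairs $(w,d)$ for which $(d,F_{i,j}(w,d))\in\mathcal T$. Its mean is the probability of $\mathcal T$ under $\mathrm{Unif}(\mathbb Z_N)\times\pi_{j,i}^{\otimes\ell}$. By Hoeffding's inequality, it exceeds this mean by more than $\epsilon$ with probability at most $e^{-2MN\epsilon^2}$.

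The logarithm of the number of choices of the two sets is
$$O(Mn)+O(N2^{a\ell})=o(MN\epsilon^2).$$
So with probability tending to one, no such excess occurs in any table. A distribution whose probabilities are all at most $1/M$ is a mixture of uniform distributions on $M$-sets. Hence, for every such distribution of the prefix, the pair (seed, word) is within total variation $\epsilon$ of its target law.

Now take the users of $B$ one at a time. Let $d'$ and $x'$ be the seeds and words of those preceding user $i$. There are at most $2^{a\ell}$ values of $x'$. So the event $P(x'|d')<2^{-2a\ell}$ has probability at most $2^{-a\ell}\le\epsilon$. Outside this event,
$$P(m_i|d',x')\le\frac{P(m_i)}{P(x'|d')}\le2^{-2a\ell}=\frac1M.$$
The seed $D_{i,j}$ is independent of $M_i$ and of the preceding seeds and words. Replacing user $i$'s pair by an independent pair with the target law therefore changes the joint law of the pairs considered so far by at most $2\epsilon$. Summing over the users gives (ii).

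All three properties hold together with probability tending to one, so suitable tables exist. $\square$

### Proof of Lemma 2

Define
$$\tilde\nu_{d,z}(w)=\nu(w)\frac{p(z|x_j(w,d))}{q_j(z)},\qquad\nu_{d,z}(w)=\tilde\nu_{d,z}(w)\,\min_u\min\Big\{1,\frac{2^{\lambda-\theta_j(u)}}{\tilde\nu_{d,z}(w^u)}\Big\},$$
with $\nu_{d,z}(w)=0$ when $\tilde\nu_{d,z}(w)=0$. Then $\nu_{d,z}$ is $j$-spread and satisfies the first inequality of the lemma.

Let $\mathbb E$ denote expectation under $\omega_j(d,z)=N^{-K}q_j(z)$. We have $\mathbb E|\tilde\nu_{d,z}|=|\nu|$ and
$$|\tilde\nu_{d,z}|-|\nu_{d,z}|\le\sum_u\sum_{w^u}\big(\tilde\nu_{d,z}(w^u)-2^{\lambda-\theta_j(u)}\big)^+.$$
There are $(T+1)^K$ cuts. It therefore suffices to show, for each $u$ and $w^u$, that
$$\mathbb E\big(\tilde\nu_{d,z}(w^u)-2^{\lambda-\theta_j(u)}\big)^+\le(2K+1)\epsilon\,\nu(w^u).\tag{17}$$

*Case 1:* $\nu(w^u)\le2^{\lambda-\theta_{j-1}(u)-a\ell}$. By (7),
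$$\tilde\nu_{d,z}(w^u)\le2^{\lambda-\theta_{j-1}(u)}\le2^{\lambda-\theta_j(u)},$$
so the left side of (17) is zero.

*Case 2:* $\nu(w^u)>2^{\lambda-\theta_{j-1}(u)-a\ell}$. Put $t=t(j)$ and $A=A_t(u)$, and draw the messages from the probability law $\nu(\cdot|w^u)$.

For $i\notin A$, let $u'$ be obtained from $u$ by raising $u_i$ to $t$. Each $I_r(\cdot)$ is monotone and $|u'|\ge|u|+1$, so (8) gives $\theta_{j-1}(u')\ge\theta_{j-1}(u)+5a\ell$. Every value of user $i$'s first $t$ messages thus has conditional probability at most
$$\frac{2^{\lambda-\theta_{j-1}(u')}}{\nu(w^u)}\le2^{-4a\ell}.$$
Hence Lemma 1(ii) applies with $B=A^c$.

The words of the users in $A$ are determined by $w^u$ and their own seeds. Call them $x_A(d)$. Let $\phi(d,z)$ be the joint law of the seeds and Eve's block under $\nu(\cdot|w^u)$. By Lemma 1(ii) and data processing, $\phi$ is within total variation $2K\epsilon$ of
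$$\phi'(d,z)=N^{-K}q_j(z|x_A(d)).$$

Put $\kappa=2^{\theta_{j-1}(u)-\theta_j(u)}=2^{\ell(I_j(A)+\gamma|A|)}$. Since $\nu$ is $(j-1)$-spread, $2^{\lambda-\theta_j(u)}\ge\kappa\,\nu(w^u)$. Also $\omega_j(d,z)\tilde\nu_{d,z}(w^u)=\nu(w^u)\phi(d,z)$. The left side of (17) is therefore at most
$$\nu(w^u)\sum_{d,z}(\phi-\kappa\omega_j)^+\le\nu(w^u)\Big[2K\epsilon+\sum_{d,z}(\phi'-\kappa\omega_j)^+\Big].$$
If $A=\emptyset$, then $\phi'=\omega_j$ and $\kappa=1$, so the last sum is zero. Otherwise it is at most $\epsilon$ by Lemma 1(iii). This proves (17). $\square$
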